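# Consistent estimation of a smoothness parameter: a criterion in terms of gaps between scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s^*(f)$ be the smoothness of a density $f\in L^2(\mathbb R)$ on the Besov scale $B^s_{2,\infty}(\mathbb R)$. The wavelet estimator of Meller and Jarzębkowska converges to $s^*(f)$ along scales that depend on the unknown $f$. We determine when this dependence can be removed, within the range of smoothness $[0,\rho]$ resolved by the wavelet ($\rho=\infty$ for the Meyer wavelet). A class of densities admits a consistent estimator that asymptotically underestimates at no density in $L^2(\mathbb R)$ if and only if the gaps between the scales revealing the smoothness obey a common bound. This bound may grow arbitrarily fast and may depend on the tails. For classes that are closed under mixing with smoother densities and whose smoothness values fill an open interval, the same condition is necessary and sufficient for the existence of any consistent estimator. Whenever it holds, an explicit estimator is strongly consistent. For finite $\rho$ we also reduce the sample size at scale $h$ from $h^{-(2\rho+1)}$ to $h^{-(2\rho+1/2)}$ and show that this exponent is optimal.

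*2020 Mathematics Subject Classification*: 62G05, 62G20, 42C40.

*Key words and phrases*: smoothness parameter, Besov spaces, consistency, spline wavelets, smoothness test.

## 1. Introduction

**Definition 1.1.** For $f\in L^2(\mathbb R)$, the *smoothness parameter* $s^*(f)\in[0,\infty]$ is the least upper bound of all $s>0$ such that $f\in B^s_{2,\infty}(\mathbb R)$. It equals $0$ if there is no such $s$.

Let $\mathcal D$ be the set of probability densities in $L^2(\mathbb R)$. Throughout, $X_1,X_2,\dots$ are i.i.d. with density $f\in\mathcal D$.

We work with a real orthonormal wavelet $\psi$ satisfying $\int\psi=0$ and $|\psi(x)|\le C(1+|x|)^{-2}$. For $0<h<1$ let $Q_h$ be the orthogonal projection with kernel
$$L_h(x,y)=\frac1h\sum_{k\in\mathbb Z}\psi\Big(\frac xh-k\Big)\psi\Big(\frac yh-k\Big),$$
and put $W_j=Q_{2^{-j}}$ for $j\in\mathbb N=\{1,2,\dots\}$. We fix $\rho\in(0,\infty]$ such that, for $0<s<\rho$,
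$$f\in B^s_{2,\infty}(\mathbb R)\iff \|f\|_2+\sup_{j}2^{js}\|W_jf\|_2<\infty,\tag{1.1}$$
with equivalence of norms. One can take $\rho=r$ for an $r$-regular multiresolution analysis and $\rho=\infty$ for the Meyer wavelet [M, Section 2.9]. For spline wavelets of order $p$ one can take $\rho=p+1/2$ (see [C] and [MJ, Section 1]).

The quantity to be estimated is
$$\sigma(f)=\min\{s^*(f),\rho\}.$$
Since Besov spaces are linear, $\sigma(af+bg)\ge\min\{\sigma(f),\sigma(g)\}$, with equality if $ab\ne0$ and $\sigma(f)\neq\sigma(g)$. Write $[x]_\rho=\min\{\max\{x,0\},\rho\}$ and $\log_h0=\infty$, and set
$$s_h(f)=[\log_h\|Q_hf\|_2]_\rho,\qquad e_j(f)=s_{2^{-j}}(f).$$
For $0<t<\rho$, the inequality $e_j(f)\ge t$ means that $\|W_jf\|_2\le2^{-jt}$. Hence (1.1) gives
$$\sigma(f)=\liminf_{j\to\infty}e_j(f).\tag{1.2}$$

Estimation of $s^*(f)$ was studied for the Haar basis in [DKW], for compactly supported wavelets in [DC], and for spline wavelets in [MJ]. Let $\mathcal P_f^*$ consist of the sequences $h_k=O(2^{-k})$ for which $Q_{h_k}f\ne0$ and $\log_{h_k}\|Q_{h_k}f\|_2\to s^*(f)$. Let $\hat f_h$ be the linear wavelet density estimator at scale $h$, computed from $n(h)\asymp h^{-(2\rho+1)}$ observations. The main result of Meller and Jarzębkowska [MJ, Theorem 2.2] concerns spline wavelets and $r$-regular wavelets with exponential decay. It states that if $0<s^*(f)<\rho$ and $\{h_k\}\in\mathcal P_f^*$, then
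$$\log_{h_k}\|\hat f_{h_k/2}-\hat f_{h_k}\|_2\to s^*(f)\quad\text{a.s.}\tag{1.3}$$

This does not give a consistent estimator, because $\mathcal P_f^*$ is defined through $f$. Along all dyadic scales one obtains only pseudo-consistency, that is, the correct lower limit [DC]. Consistency was proved for piecewise constant densities in [MJ] and for piecewise smooth densities in [DC], [CDW]. The authors of [DC] expect estimation to be impossible in general, though possible on particular classes. Our main result, Theorem 2.5, describes these classes under either of two conditions: a one-sided condition on the estimator, or a closure condition on the class.

Two other lines of work are close to ours. The first concerns self-similarity conditions for adaptive confidence sets [PT], [GN], [B], [NS]. Bull [B] requires large wavelet coefficients in each block of levels $[m,cm]$, and shows that longer blocks do not allow adaptive confidence bands. We borrow the idea of blocks. For consistency they may be much longer, and their length may depend on the tails of $f$.

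The second consists of the abstract topological criteria for consistency in [LS], [DP]; see also [DL]. The weakly closed sets in our Lemma 5.1 are of the kind used by Dembo and Peres [DP]. We combine them with the classical link between compactness and domination of integer sequences to obtain a condition on wavelet coefficients.

The $U$-statistic below appears in [CDW], and a similar one in [BN]. Mixing the sample with an artificial one is the enrichment procedure of [CDW], which we use to prove necessity. The exponent $2\rho+1/2$ and the random-sign argument for it come from minimax testing [IS]; see also [Ca].

## 2. Main results

We first improve (1.3) itself. The proofs are collected in Section 5. Choose integers $n(h)\ge2$ with
$$\liminf_{h\to0}\frac{\log n(h)}{\log(1/h)}\ge2\rho+\frac12.\tag{2.1}$$
For example, take $n(h)=\lceil h^{-(2\rho+1/2)}\rceil$ if $\rho<\infty$, and $n(h)=\lceil h^{-\log_2(1/h)}\rceil$ if $\rho=\infty$. Define
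$$U_h=\frac1{n(h)(n(h)-1)}\sum_{\substack{i,l\le n(h)\\ i\ne l}}L_h(X_i,X_l),\qquad \hat s_h=\big[\tfrac12\log_h\max\{U_h,0\}\big]_\rho,$$
and $\hat e_j=\hat s_{2^{-j}}$. We write $a\wedge b=\min\{a,b\}$.

**Theorem 2.1.** (i) *Let $f\in\mathcal D$ and $h_k=O(2^{-k})$. Almost surely, for every $0<u<\rho$ and all large $k$,*
$$|\hat s_{h_k}\wedge u-s_{h_k}(f)\wedge u|\le\frac1{2\log_2(1/h_k)}.\tag{2.2}$$
*In particular, $\hat s_{h_k}\to s^*(f)$ a.s. if $s^*(f)<\rho$ and $\{h_k\}\in\mathcal P_f^*$.*

(ii) *Suppose that $\liminf_j j^{-1}\log_2n_j<2\rho+1/2$. Then there are no statistics $T_j(X_1,\dots,X_{n_j})$ such that $T_{j_k}\to s^*(f)$ in probability whenever $f\in\mathcal D$, $0<s^*(f)<\rho$ and $\{2^{-j_k}\}\in\mathcal P_f^*$.*

We now remove the unknown sequence of scales. Let $\Delta$ be the set of probability measures on $\mathbb Z$, with the metric $d(\nu,\nu')=\sup_k|\nu\{k\}-\nu'\{k\}|$. Let $\nu_f\in\Delta$ be the law of $\lfloor X_1\rfloor$, that is, the histogram of $f$ with unit bins.

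**Definition 2.2.** A *window* is a map $w:\mathbb N\times\Delta\to\mathbb N$ such that $w(m,\nu)\ge m$ and each $w(m,\cdot)$ is locally bounded. It is *fixed* if it does not depend on $\nu$. We put
$$M^w_m(f)=\min_{m\le j\le w(m,\nu_f)}e_j(f),\qquad \mathcal G(w)=\Big\{f\in\mathcal D:\lim_{m\to\infty}M_m^w(f)=\sigma(f)\Big\}.$$

By (1.2), every density has infinitely many levels at which $e_j(f)$ is close to $\sigma(f)$. Membership in $\mathcal G(w)$ says that, for large $m$, one of them lies between $m$ and $w(m,\nu_f)$. By (1.2) again, $\mathcal G(w)$ increases with $w$.

Let $J_n$ be the largest $J\le n$ such that $n(2^{-j})\le n$ for $1\le j\le J$. Let $\hat\nu_n$ be the empirical law of $\lfloor X_1\rfloor,\dots,\lfloor X_n\rfloor$. Let $m_n$ be the largest $m\in\mathbb N$ such that
$$w(m,\nu)\le J_n\quad\text{for all }\nu\in\Delta\text{ with }d(\nu,\hat\nu_n)\le n^{-1/3}.$$
For a fixed window this condition reads $w(m)\le J_n$. Our estimator is
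$$\hat s^{\,w}_n=\min_{m_n\le j\le J_n}\hat e_j .$$
If there is no such $m$, we put $m_n=1$ and $\hat s_n^{\,w}=0$. The estimator is a Borel function of $X_1,\dots,X_n$, since $\hat\nu_n$ takes countably many values.

**Theorem 2.3.** *Let $w$ be a window. For every $f\in\mathcal D$ we have $\liminf_n\hat s_n^{\,w}\ge\sigma(f)$ a.s. For every $f\in\mathcal G(w)$ we have $\hat s_n^{\,w}\to\sigma(f)$ a.s.*

For the converse, an *estimator* is any sequence of Borel maps $T_n:\mathbb R^n\to[0,\rho]$. It is *consistent* on a class if $T_n\to\sigma(f)$ in probability for each $f$ in the class. It is *strongly consistent* if the convergence is almost sure.

**Definition 2.4.** An estimator is *upper* if $P_f(T_n<t)\to0$ for all $f\in\mathcal D$ and $t<\sigma(f)$. A class $\mathcal F\subset\mathcal D$ is

- *stable* if $(f+g)/2\in\mathcal F$ whenever $f\in\mathcal F$, $g\in\mathcal D$ and $\sigma(g)>\sigma(f)$;
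- *rich* if, whenever $f\in\mathcal F$ and $\sigma(f)<t<\rho$, there is $g\in\mathcal F$ with $\sigma(f)<\sigma(g)<t$.

The estimators of [DC] and [MJ], taken along dyadic scales and truncated to $[0,\rho]$, are upper: they estimate $\|Q_hf\|_2$ with error $O_P(h^\rho)$. Stability means that adding a smoother component does not lead out of the class. Richness holds, for instance, when $\sigma(\mathcal F)$ is an open interval.

**Theorem 2.5.** *For any class $\mathcal F\subset\mathcal D$ the following are equivalent:*

(a) *$\mathcal F\subset\mathcal G(w)$ for some window $w$;*

(b) *$\hat s_n^{\,w}$ is strongly consistent on $\mathcal F$ for some window $w$;*

(c) *some upper estimator is consistent on $\mathcal F$;*

(d) *some estimator is consistent on a stable and rich class containing $\mathcal F$.*

*Suppose in addition that there is a Borel function $V\ge0$, with $V(x)\to\infty$ as $|x|\to\infty$, such that $\int Vf<\infty$ for all $f\in\mathcal F$. Then the windows in* (a) *and* (b) *can be chosen fixed.*

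**Corollary 2.6.** (i) *A stable and rich class admits a consistent estimator if and only if it is contained in some $\mathcal G(w)$.*

(ii) *For every upper estimator $T_n$ there is a window $w$ such that $\hat s_n^{\,w}$ is strongly consistent wherever $T_n$ is consistent, and also at some density where $T_n$ is not.*

In particular, no estimator is consistent on all of $\mathcal D$. This special case can also be derived from [DP] by a category argument.

Some restriction in (c) and (d) is unavoidable. For $0<s<\rho$, a constant estimator is consistent on the stable class $\{f:\sigma(f)=s\}$, and the proof of Corollary 2.6 shows that this class lies in no $\mathcal G(w)$.

## 3. Extensions

Richness fails when the smoothness takes only isolated values. Often a single smoother member of the class is enough.

**Theorem 3.1.** *Let $\mathcal F$ be a stable class admitting a consistent estimator. There is a window $w$ such that $\mathcal G(w)$ contains every $f\in\mathcal F$ satisfying one of the following conditions:*

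(i) *$\sigma(f)$ is a limit of strictly larger elements of $\sigma(\mathcal F)$;*

(ii) *$1/2\le\sigma(f)<\sigma(g)<\rho$ for some $g\in\mathcal F$, and $f(x)=O(|x|^{-1-\eta})$ as $|x|\to\infty$ for some $\eta>0$.*

*If $\rho>1/2$, the number $1/2$ in* (ii) *cannot be lowered.*

The testing problem that motivates [MJ] has an exact answer for arbitrary null classes and arbitrary tests.

**Theorem 3.2.** *Let $0\le t<\rho$ and $\mathcal H\subset\{f\in\mathcal D:s^*(f)\le t\}$. Consider $H_0:f\in\mathcal H$ against $H_a:f\in\mathcal D,\ s^*(f)>t$. Tests whose error probability tends to zero at every density of $H_0$ and $H_a$ exist if and only if there is a window $w$ such that, for each $f\in\mathcal H$,*
$$M_m^w(f)<t+1/m\quad\text{for all large }m.\tag{3.1}$$
*In that case the test that rejects $H_0$ when $\hat s_n^{\,w}\ge t+2/m_n$ almost surely makes finitely many errors.*

The criterion also applies to other Besov scales. This includes the Hölder–Zygmund scale $q=\infty$ used for confidence bands.

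**Theorem 3.3.** *Let $\psi$ be the Meyer wavelet, $\rho=\infty$ and $1<q\le\infty$. For $f\in\mathcal D$ define $\sigma(f)$ and $e_j(f)$ using $B^s_{q,\infty}(\mathbb R)$ and $\|W_jf\|_q$. Put $n(2^{-j})=2^{j^2}$ and*
$$\hat W_j=2^{-j^2}\sum_{i\le2^{j^2}}L_{2^{-j}}(\cdot,X_i),\qquad \hat e_j=[\log_{2^{-j}}\|\hat W_j\|_q]_\rho .$$
*Then Theorems 2.3 and 2.5 remain true.*

## 4. Examples

Every $\mathcal G(w)$ contains all densities for which $e_j(f)$ converges. The next condition does not involve the wavelet. Let $\tau_f(R)$ be the $L^2$ norm of the Fourier transform of $f$ on $\{|\xi|>R\}$.

**Proposition 4.1.** *If $f\in\mathcal D$ and $\tau_f(R)=R^{-s+o(1)}$ as $R\to\infty$, where $0<s<\rho$, then $s^*(f)=s$ and $f\in\mathcal G(w)$ for $w(m)=m^2$.*

For a compactly supported piecewise polynomial density, integration by parts gives $\tau_f(R)\asymp R^{-k-1/2}$, where $k$ is the lowest order of a derivative with a jump. So $\hat s_n^{\,w}$ is strongly consistent when $k+1/2<\rho$, for spline wavelets of any order. No numerical check of the wavelet, as in [MJ, Section 3], is required. The gamma density of shape $\alpha>1/2$ has $\tau_f(R)\asymp R^{1/2-\alpha}$, and is covered when $\alpha-1/2<\rho$.

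To construct densities with prescribed gaps, fix $0<s<t<\rho$ and let $f_0(x)=\pi^{-1}(1+x^2)^{-1}$. For $A\subset\mathbb N$ and signs $\varepsilon_{jl}=\pm1$ put
$$\Psi_j(x)=\sum_{l=0}^{2^j-1}\varepsilon_{jl}\psi(2^jx-l),\qquad f_{A,\varepsilon}=f_0+\kappa\sum_{j\in A}2^{-js}\Psi_j+\kappa\sum_{j\notin A}2^{-jt}\Psi_j .$$
We write $f_A$ when all signs are $+1$.

**Lemma 4.2.** *There is $C_0$ such that $\sum_{0\le l<2^j}|\psi(2^jx-l)|\le C_0f_0(x)$ for all $j$ and $x$. If $0<\kappa C_0\sum_j2^{-js}\le1/2$, then $f_{A,\varepsilon}\in\mathcal D$, $f_0/2\le f_{A,\varepsilon}\le3f_0/2$, and*
$$e_j(f_{A,\varepsilon})=\begin{cases}s+o(1),&j\in A,\\ t+o(1),&j\notin A.\end{cases}$$
*Thus $s^*(f_{A,\varepsilon})$ equals $s$ for infinite $A$ and $t$ for finite $A$.*

We fix such a $\kappa$ from now on.

**Example 4.3.** Let $A=\{j_1<j_2<\dots\}$ with $j_{k+1}=2^{j_k}$. At $f_A$ the single-scale estimates $\hat e_j$ oscillate between $s$ and $t$. No linear window $w(m)=cm$ has $f_A\in\mathcal G(w)$. However, $f_A\in\mathcal G(w)$ for $w(m)=2^m$, so the corresponding estimator converges a.s. to $s$.

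**Example 4.4.** Without a condition on the tails, fixed windows do not suffice in Theorem 2.5. For infinite $A=\{j_1<j_2<\dots\}$ let
$$F_A=\frac12f_A+\frac12\sum_{k\ge1}2^{-k}f_0(\cdot-j_k).$$
The last sum belongs to every $B^u_{2,\infty}(\mathbb R)$, so $e_j(F_A)=e_j(f_A)+o(1)$. Also $\nu_{F_A}([j_m,\infty))\ge2^{-m-2}$. The map
$$w(m,\nu)=\min\{l\ge m:\nu([l,\infty))<2^{-m-2}\}$$
is a window, because $\nu\mapsto\nu([l,\infty))$ is continuous. Since $m\le j_m<w(m,\nu_{F_A})$, all $F_A$ belong to $\mathcal G(w)$. On the other hand, given a fixed window $w_0$, we can choose an infinite $A$ that misses infinitely many intervals $[m,w_0(m)]$. Then $F_A\notin\mathcal G(w_0)$.

## 5. Proofs

The letter $C$ denotes constants that may change from line to line. The decay of $\psi$ gives $\sup_x\sum_k|\psi(x-k)|<\infty$. By orthonormality and the Cauchy–Schwarz inequality,
$$\int L_h(x,y)^2\,dy\le\frac Ch,\qquad\|Q_hf\|_\infty\le Ch^{-1/2}\|Q_hf\|_2 .\tag{5.1}$$

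By Scheffé's lemma, convergence in $\Delta$ is convergence in total variation. So convergent sequences are tight, and tight sets are relatively compact. In particular, *for a window $w$, each $w(m,\cdot)$ is bounded on every tight set.*

### 5.1. Proof of Lemma 4.2

For $|x|\le2$ the sum is bounded uniformly in $j$. For $|x|>2$ we have $|2^jx-l|\ge2^{j-1}|x|$, so it is at most $C2^{-j}x^{-2}$. This gives $C_0$ and the bounds on $f_{A,\varepsilon}$. Since $\int\Psi_j=0$, the function $f_{A,\varepsilon}$ is a density.

Finally, $\|\Psi_j\|_2=1$, $W_j\Psi_j=\Psi_j$ and $W_j\Psi_i=0$ for $i\ne j$. Also $\|W_jf_0\|_2=o(2^{-jt})$ by (1.1). This gives the formula for $e_j$, and (1.2) gives the last assertion. ∎

### 5.2. Proof of Theorem 2.1

(i) Write $n=n(h)$, $\theta=\|Q_hf\|_2$ and $\delta=1/(n\sqrt h)$. Then $EU_h=\theta^2$, and the variance formula for $U$-statistics yields
$$\operatorname{Var}U_h\le\frac4n\int(Q_hf)^2f+\frac4{n^2}\iint L_h(x,y)^2f(x)f(y)\,dx\,dy .$$
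By (5.1), the first integral is at most $\|Q_hf\|_\infty\theta\|f\|_2\le Ch^{-1/2}\theta^2\|f\|_2$. The second is at most $C\|f\|_2^2/h$, because $2f(x)f(y)\le f(x)^2+f(y)^2$. Thus
$$\operatorname{Var}U_h\le C(\delta\theta^2+\delta^2),$$
with $C$ depending on $f$.

Let $0<u<u'<\rho$ and $H=\max\{\theta^2,h^{2u}\}$. By (2.1), $\delta\le h^{2u'}$ for small $h$. Chebyshev's inequality then gives
$$P(|U_h-\theta^2|>H/2)\le C\Big(\frac\delta H+\frac{\delta^2}{H^2}\Big)\le Ch^{2(u'-u)} .$$
This is summable along $h_k$. So a.s., for all large $k$ and $h=h_k$,
$$\frac12\le\frac{\max\{U_h,h^{2u}\}}{\max\{\theta^2,h^{2u}\}}\le\frac32 .$$
Apply $\frac12\log_h$ to the numerator and the denominator and take positive parts. This gives (2.2) for the chosen $u$, and hence for all smaller $u$. It remains to let $u\uparrow\rho$ along a sequence.

(ii) Suppose that such $T_j$ exist. Choose $0<s<t<\rho$ and an infinite $I\subset\mathbb N$ such that $n_j2^{-j(2s+1/2)}\to0$ along $I$. Put $b=(s+t)/2$. Let $\bar P_A$ be the law of the sample from $f_{A,\varepsilon}$, averaged over independent symmetric signs. We need two bounds.

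*First bound.* For $j\in I$ tending to infinity, the laws of $(X_1,\dots,X_{n_j})$ under $\bar P_A$ and $\bar P_{A\cup\{j\}}$ are at total variation distance $o(1)$, uniformly in $A$.

To prove this, condition on the signs at all levels other than $j$. Let $g\ge f_0/2$ be the density obtained by deleting the $j$th term. Under either law the density is $g+c\Psi_j$ with $0<c\le\kappa2^{-js}$. Put
$$\Gamma_{ll'}=\int\frac{\psi(2^jx-l)\psi(2^jx-l')}{g(x)}\,dx,\qquad0\le l,l'<2^j .$$
Lemma 4.2 gives $\sum_{l'}|\Gamma_{ll'}|\le2C_0\|\psi\|_12^{-j}$. Let $\varepsilon,\varepsilon'$ be independent sign vectors and $n=n_j$. The $\chi^2$ divergence of the mixture from $g^{\otimes n}$ satisfies
$$1+\chi^2=E(1+c^2\varepsilon^{T}\Gamma\varepsilon')^n\le E\prod_l\cosh\big(nc^2(\Gamma\varepsilon')_l\big)\le\exp\big(Cn^22^{-j(4s+1)}\big).$$
Here we used $0\le1+c^2\varepsilon^T\Gamma\varepsilon'\le\exp(c^2\varepsilon^T\Gamma\varepsilon')$ and $\cosh x\le e^{x^2/2}$. The right side tends to $1$ along $I$. So both conditional laws are within $o(1)$ of $g^{\otimes n}$, uniformly, and the bound follows.

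*Second bound.* If $A$ and $A'$ have the same elements below $N$, then $\|f_{A,\varepsilon}-f_{A',\varepsilon}\|_1\le C_12^{-Ns}$. So the laws of $n$ observations are at distance at most $C_1n2^{-Ns}$.

If $A$ is finite, Lemma 4.2, our assumption and dominated convergence give $\bar P_A(T_j>b)\to1$. We can therefore choose $j_1<j_2<\dots$ in $I$ inductively so that, with $A_0=\emptyset$ and $A_k=\{j_1,\dots,j_k\}$:

- $\bar P_{A_{k-1}}(T_{j_k}>b)>0.9$;
- the distance in the first bound, at $j=j_k$, is below $0.1$;
- $C_1n_{j_{k-1}}2^{-j_ks}<0.1$ if $k\ge2$.

For $A=\bigcup_kA_k$ we obtain $\bar P_A(T_{j_k}>b)>0.7$ for all $k$. But every $f_{A,\varepsilon}$ has smoothness $s$, and $e_{j_k}(f_{A,\varepsilon})\to s$. Our assumption thus forces $\bar P_A(T_{j_k}>b)\to0$, a contradiction. ∎

### 5.3. Proof of Theorem 2.3

By the Dvoretzky–Kiefer–Wolfowitz inequality [Ma], the empirical distribution function deviates from the true one by more than $x$ in the supremum norm with probability at most $2e^{-2nx^2}$. Hence a.s. $d(\hat\nu_n,\nu_f)\le n^{-1/3}$ for all large $n$. We work on this event and on the event of Theorem 2.1(i) for $h_k=2^{-k}$.

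For large $n$, the ball in the definition of $m_n$ contains $\nu_f$ and lies within distance $2n^{-1/3}$ of $\nu_f$. Since each $w(m,\cdot)$ is locally bounded and $J_n\to\infty$, it follows that $m_n\to\infty$ and that $w(m_n,\nu_f)\le J_n$ eventually. By (2.2), for every $0<u<\rho$ and all large $n$,
$$\inf_{j\ge m_n}e_j(f)\wedge u-\frac1{2m_n}\ \le\ \hat s_n^{\,w}\wedge u\ \le\ M^w_{m_n}(f)\wedge u+\frac1{2m_n}.\tag{5.2}$$
The left side tends to $\sigma(f)\wedge u$ by (1.2). If $f\in\mathcal G(w)$, so does the right side. Letting $u\uparrow\rho$ proves both assertions. ∎

### 5.4. Proof of Theorem 2.5

The following lemma turns a sequence of tests into a bound on gaps.

**Lemma 5.1.** *Let $0<t<\rho$. Let $\varphi_n:\mathbb R^n\to[0,1]$ be Borel maps such that $E_f\varphi_n\to0$ for all $f\in\mathcal D$ with $\sigma(f)\ge t$. For $m\in\mathbb N$ put*
$$K_m=\{f\in\mathcal D:\|f\|_2\le m,\ E_f\varphi_n\ge1/2\text{ for all }n\ge m\}.$$
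*Then there is a locally bounded $v_m:\Delta\to\mathbb N$, with $v_m\ge m$, such that*
$$\min_{m\le j\le v_m(\nu_f)}e_j(f)<t\qquad\text{for all }f\in K_m .$$

*Proof.* Let $\ell(f)=\inf\{j\ge m:e_j(f)<t\}$, where $\inf\emptyset=\infty$, and put
$$v_m(\nu)=\sup\big(\{m\}\cup\{\ell(f):f\in K_m,\ \nu_f=\nu\}\big).$$
It suffices to prove that $v_m$ is finite and locally bounded. If it is not, there are $f_k\in K_m$ and $\nu\in\Delta$ such that $\nu_{f_k}\to\nu$ and $\ell(f_k)\to\infty$. Passing to a subsequence, we may assume that $f_k\to f$ weakly in $L^2(\mathbb R)$. Then $f\ge0$ and $\int_l^{l+1}f=\nu\{l\}$ for all $l\in\mathbb Z$. So $f\in\mathcal D$.

Fix $n\ge m$. The functions $f_k^{\otimes n}$ are bounded in $L^2(\mathbb R^n)$ and converge to $f^{\otimes n}$ when tested against product functions. Hence they converge weakly. For every cube $B\subset\mathbb R^n$,
$$E_f\varphi_n\ge\lim_k\int_B\varphi_nf_k^{\otimes n}\ge\frac12-\lim_k\Big(1-\int_Bf_k^{\otimes n}\Big)=\frac12-\int_{\mathbb R^n\setminus B}f^{\otimes n}.$$
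Letting $B$ grow gives $E_f\varphi_n\ge1/2$ for all $n\ge m$.

On the other hand, for each $j\ge m$ we have $\|W_jf_k\|_2\le2^{-jt}$ when $k$ is large. By weak lower semicontinuity of the norm, $\|W_jf\|_2\le2^{-jt}$ for all $j\ge m$. Thus $\sigma(f)\ge t$, so $E_f\varphi_n\to0$. This is a contradiction. ∎

Suppose that countably many pairs $(t_i,\varphi^i)$ satisfy the assumptions of Lemma 5.1, with resulting functions $v_{i,m}$. Then $w(m,\nu)=\max(\{m\}\cup\{v_{i,m}(\nu):i\le m\})$ is a window. If $E_f\varphi_n^i\to1$, then $f$ belongs to the corresponding $K_m$ for all large $m$. Consequently, for every $i$ and $f\in\mathcal D$,
$$E_f\varphi_n^i\to1\quad\Longrightarrow\quad M_m^w(f)<t_i\ \text{ for all large }m.\tag{5.3}$$
By (1.2) we always have $\liminf_mM_m^w(f)\ge\sigma(f)$. So, to prove that $f\in\mathcal G(w)$, only the upper bound is needed.

**(a)⇒(b)⇒(c).** This follows from Theorem 2.3, which also shows that $\hat s_n^{\,w}$ is upper.

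**(c)⇒(a).** Let $T_n$ be upper and consistent on $\mathcal F$. For rationals $0<b<t<\rho$, the number $t$ and the tests $\varphi_n=\mathbb 1\{T_n<b\}$ satisfy the assumptions of Lemma 5.1. If $f\in\mathcal F$ and $\sigma(f)<b$, then $E_f\varphi_n\to1$. Hence (5.3) gives one window $w$ such that $M_m^w(f)<t$ eventually, for every $f\in\mathcal F$ and every rational $t\in(\sigma(f),\rho)$. So $\mathcal F\subset\mathcal G(w)$.

**(d)⇒(a).** Let $T_n$ be consistent on a stable class $\mathcal F'$. We show that there is a window $w$ such that
$$f,g\in\mathcal F',\quad\sigma(f)<\sigma(g)<t<\rho\quad\Longrightarrow\quad M_m^w(f)<t\ \text{ for all large }m.\tag{5.4}$$
If $\mathcal F'$ is also rich, this gives $\mathcal F'\subset\mathcal G(w)$.

Choose a countable $\mathcal C\subset\mathcal F'$ such that $\sigma(\mathcal C)$ is dense in $\sigma(\mathcal F')$. For $g\in\mathcal C$ and rationals $0<b<\sigma(g)<t<\rho$, set
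$$\varphi_n(x_1,\dots,x_n)=P\big(T_n(Y_1,\dots,Y_n)<b\big).$$
Here the $Y_i$ are independent. Each equals $x_i$ with probability $1/2$ and is otherwise drawn from $g$. Then
$$E_f\varphi_n=P_{(f+g)/2}(T_n<b).$$

If $f\in\mathcal D$ and $\sigma(f)\ge t$, then $f$ is smoother than $g$. By stability, $(f+g)/2$ belongs to $\mathcal F'$. Its smoothness is $\sigma(g)>b$, so $E_f\varphi_n\to0$. Thus Lemma 5.1 applies.

If $f\in\mathcal F'$ and $\sigma(f)<b$, then $g$ is smoother than $f$. Again $(f+g)/2\in\mathcal F'$. Now its smoothness is $\sigma(f)<b$, so $E_f\varphi_n\to1$.

There are countably many triples $(g,b,t)$. So (5.3) and the density of $\sigma(\mathcal C)$ give (5.4).

**(a)⇒(d).** Let $\mathcal F'$ consist of $\mathcal G(w)$ and all mixtures
$$F=\lambda f+(1-\lambda)g,\qquad f\in\mathcal G(w),\quad g\in\mathcal D,\quad\sigma(g)>\sigma(f),\quad0<\lambda<1 .$$
For such a mixture $\sigma(F)=\sigma(f)$. The class $\mathcal F'$ is stable, because a mixture of two densities smoother than $f$ is smoother than $f$. It is rich, because for each $s\in(0,\rho)$ the density $f_{\mathbb N}$ of Lemma 4.2 has smoothness $s$ and lies in $\mathcal G(w)$. Define
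$$w'(m,\nu)=\sup\{w(m,\nu'):\nu'\in\Delta,\ \nu'\le m\nu\}.$$
If $\nu_k\to\nu$ and $\nu_k'\le m\nu_k$, then $\{\nu_k'\}$ is tight, so $w(m,\nu'_k)$ is bounded. Hence $w'$ is a window, and $w'\ge w$.

Let $F$ be as above and $\sigma(f)<t<\sigma(g)$. For $m\ge1/\lambda$ we have $\nu_f\le m\nu_F$, so $w(m,\nu_f)\le w'(m,\nu_F)$. For large $m$ there is $j\in[m,w(m,\nu_f)]$ with $\|W_jf\|_2>2^{-jt}$. Since $\|W_jg\|_2=o(2^{-jt})$, this $j$ satisfies $\|W_jF\|_2\ge\frac\lambda22^{-jt}$. Therefore $\limsup_mM_m^{w'}(F)\le t$. It follows that $\mathcal F'\subset\mathcal G(w')$, and Theorem 2.3 gives (d).

**Fixed windows.** By Markov's inequality, the set $\Delta_m=\{\nu_f:f\in\mathcal D,\ \int Vf\le m\}$ is tight. So
$$w_0(m)=\sup\big(\{m\}\cup\{w(m,\nu):\nu\in\Delta_m\}\big)\tag{5.5}$$
is finite. If $\int Vf<\infty$, then $w(m,\nu_f)\le w_0(m)$ for all large $m$. Hence $\mathcal F\subset\mathcal G(w)$ implies $\mathcal F\subset\mathcal G(w_0)$. ∎

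### 5.5. Proof of Corollary 2.6

Part (i) follows from the implications (d)⇒(a)⇒(b).

For (ii), the set where $T_n$ is consistent lies in some $\mathcal G(w)$ by (c)⇒(a). Since $f_A\le3f_0/2$, the measures $\nu_{f_A}$ form a tight set. So there is a fixed window $w_0$ with $w(m,\nu_{f_A})\le w_0(m)$ for all $m$ and $A$.

Choose an infinite $A$ that misses infinitely many intervals $[m,w_0(m)]$. By Lemma 4.2, $f_A\notin\mathcal G(w)$, so $T_n$ is not consistent at $f_A$. But $f_A\in\mathcal G(w_1)$ for $w_1(m)=\min(A\cap[m,\infty))$. The window $\max\{w,w_1\}$ has the required properties. ∎

### 5.6. Proof of Theorem 3.1

Take $w$ as in (5.4) for the class $\mathcal F$. This settles case (i).

For (ii), let $w_0$ be given by (5.5) with $V(x)=\log(1+|x|)$. We show that $f\in\mathcal G(w_0)$; the window $\max\{w,w_0\}$ then covers both cases. We may assume that $\eta\le1$. Fix $u\in(\sigma(f),\rho)$ and $t\in(\sigma(g),\rho)$, and put
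$$S=\{j\ge N:e_j(f)\ge u\},$$
where $N$ will be chosen large.

For $j\in S$, (5.1) gives $\|W_jf\|_\infty\le C2^{-j(u-1/2)}$, and $u>1/2$. The decay of $\psi$ gives $|L_h(x,y)|\le Ch^{-1}(1+|x-y|/h)^{-2}$. Splitting the integral defining $W_jf(x)$ at $|y|=|x|/2$, we obtain $|W_jf(x)|\le C|x|^{-1-\eta}$ for large $|x|$, uniformly in $j$. A geometric mean of the two bounds on $W_jf$ yields
$$|W_jf|\le C2^{-j\beta}\gamma\qquad(j\in S)$$
for some $\beta>0$. Here $\gamma$ is the density proportional to $(1+x^2)^{-1/2-\eta/4}$, and $C$ does not depend on $N$.

So, for large $N$, the function $Z=\sum_{j\in S}W_jf$ satisfies $|Z|\le\gamma$. Also $\int Z=0$, since $f\in L^1$ and $\int\psi=0$. Moreover $\sigma(Z)\ge u$ and $s^*(\gamma)=\infty$. Thus $\gamma-Z$ is a density smoother than $f$, and stability gives
$$F=(f+\gamma-Z)/2\in\mathcal F,\qquad\sigma(F)=\sigma(f),\qquad\int VF<\infty .$$

For $j\in S$ we have $W_jF=W_j\gamma/2$. So $e_j(F)\ge t$ for all large $j\in S$. By (5.4) applied to $F$ and $g$, each interval $[m,w_0(m)]$ with $m$ large contains a level $j$ with $e_j(F)<t$. This level is not in $S$, so $e_j(f)<u$. As $u$ was arbitrary, $f\in\mathcal G(w_0)$.

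It remains to show that $1/2$ cannot be lowered. Take $0<s<1/2<t<\rho$ and $s+1/2<\alpha<1$. Let $g_\alpha$ be the gamma density of shape $\alpha$, so that $\sigma(g_\alpha)=\alpha-1/2>s$. Put
$$\mathcal F_1=\{f\in\mathcal D:\sigma(f)=s,\ f\ge cg_\alpha\text{ for some }c>0\},\qquad\mathcal F_2=\{f\in\mathcal D:\sigma(f)=t\}.$$
The class $\mathcal F_1\cup\mathcal F_2$ is stable, and the members of $\mathcal F_2$ are bounded because $t>1/2$.

The probability of $[0,n^{-1/3}]$ is at least a constant times $n^{-\alpha/3}$ at each density in $\mathcal F_1$. It is $O(n^{-1/3})$ at each density in $\mathcal F_2$. The empirical frequency of this interval has error $O_P(n^{-1/2})$. Answering $s$ when the frequency exceeds $n^{-(1+\alpha)/6}$, and $t$ otherwise, is therefore consistent on $\mathcal F_1\cup\mathcal F_2$.

For infinite $A$, the densities $(f_A+g_\alpha)/2$ belong to $\mathcal F_1$, are $O(x^{-2})$ at infinity, and form a tight family. For $j\notin A$ their exponents $e_j$ are at least $\alpha-1/2-o(1)$. As in Section 5.5, no $\mathcal G(w)$ contains all of them. ∎

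### 5.7. Proof of Theorem 3.2

Suppose that consistent tests exist, and let $\varphi_n$ be the probability of accepting $H_0$ given the sample. For each $m$ with $t+1/m<\rho$, apply Lemma 5.1 with $t+1/m$ in place of $t$, and put $w(m,\cdot)=v_m$. For the other $m$ put $w(m,\cdot)=m$. Each $f\in\mathcal H$ belongs to $K_m$ for all large $m$, which gives (3.1).

Conversely, assume (3.1) and use (5.2) with $u\in(t,\rho)$. Under $H_0$ we have a.s. $\hat s_n^{\,w}<t+2/m_n$ for all large $n$. Under $H_a$ we have a.s. $\liminf_n\hat s_n^{\,w}\ge\sigma(f)>t$ and $m_n\to\infty$, so $H_0$ is eventually rejected. ∎

### 5.8. Proof of Theorem 3.3

For the Meyer wavelet and $f\in\mathcal D$, we have $f\in B^s_{q,\infty}(\mathbb R)$ if and only if $\sup_j2^{js}\|W_jf\|_q<\infty$ [M, Section 2.9]. The low-frequency part of $f$ belongs to $L^q$ automatically, since $f\in L^1$. So (1.2) holds. Apart from the triangle inequality, Sections 5.3 and 5.4 use three properties of the norm defining $e_j$, which we now check.

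*Inequality* (2.2) *at dyadic scales.* The error $D_j=\hat W_j-W_jf$ satisfies
$$\|D_j\|_1\le C,\qquad\|D_j\|_\infty\le C2^{j/2}\|D_j\|_2,\qquad E\|D_j\|_2^2\le C2^{j-j^2}.$$
By the Borel–Cantelli lemma, a.s. $\|D_j\|_2\le2^{-j^2/4}$ eventually. Since $\|D_j\|_q\le\|D_j\|_1^{1/q}\|D_j\|_\infty^{1-1/q}$, we get $\|D_j\|_q=o(2^{-ju})$ for every $u>0$. Thus the ratio of $\max\{\|\hat W_j\|_q,2^{-ju}\}$ to $\max\{\|W_jf\|_q,2^{-ju}\}$ tends to $1$, which gives (2.2).

*Lower semicontinuity in Lemma 5.1.* Weak convergence $f_k\to f$ in $L^2$ implies $W_jf_k\to W_jf$ pointwise, by (5.1). Hence $\|W_jf\|_q\le\liminf_k\|W_jf_k\|_q$.

*Lemma 4.2.* We have $\|\Psi_j\|_q\le C_0\|f_0\|_q$. With $q'$ conjugate to $q$, we also have $1=\|\Psi_j\|_2^2\le C_0\|f_0\|_{q'}\|\Psi_j\|_q$. So $\|\Psi_j\|_q\asymp1$, and the proof of that lemma applies. ∎

### 5.9. Proof of Proposition 4.1

For $u>0$, the expression $\|f\|_2+\sup_{R\ge1}R^u\tau_f(R)$ is an equivalent norm on $B^u_{2,\infty}(\mathbb R)$. Hence $s^*(f)=s$.

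Suppose that $f\notin\mathcal G(w)$. Then for some $u\in(s,\rho)$ and infinitely many $m$ we have $e_j(f)\ge u$ for all $m\le j\le m^2$. For such $m$ put $f_2=\sum_{j>m^2}W_jf$ and $f_1=f-f_2$. By (1.1),
$$\|f_2\|_2\le C2^{-m^2s/2},\qquad\|f_1\|_{B^u_{2,\infty}}\le C2^{mu}.$$
With $R=2^{m^{3/2}}$ we obtain
$$\tau_f(R)\le C2^{mu}R^{-u}+C2^{-m^2s/2}=R^{-u+o(1)} .$$
This contradicts $\tau_f(R)=R^{-s+o(1)}$. ∎

## References

[B] A. D. Bull, *Honest adaptive confidence bands and self-similar functions*, Electron. J. Statist. 6 (2012), 1490–1516.

[BN] A. D. Bull and R. Nickl, *Adaptive confidence sets in $L^2$*, Probab. Theory Related Fields 156 (2013), 889–919.

[Ca] A. Carpentier, *Testing the regularity of a smooth signal*, Bernoulli 21 (2015), 465–488.

[C] Z. Ciesielski, *Constructive function theory and spline systems*, Studia Math. 53 (1975), 277–302.

[CDW] B. Ćmiel, K. Dziedziul and B. Wolnik, *The smoothness test for a density function*, Nonlinear Anal. 104 (2014), 21–39; arXiv:1809.02691.

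[DP] A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Ann. Statist. 22 (1994), 106–117.

[DL] L. Devroye and G. Lugosi, *Almost sure classification of densities*, J. Nonparametric Statist. 14 (2002), 675–698.

[DC] K. Dziedziul and B. Ćmiel, *Density smoothness estimation problem using a wavelet approach*, ESAIM Probab. Statist. 18 (2014), 130–144.

[DKW] K. Dziedziul, M. Kucharska and B. Wolnik, *Estimation of the smoothness of density*, J. Nonparametric Statist. 23 (2011), 991–1001.

[GN] E. Giné and R. Nickl, *Confidence bands in density estimation*, Ann. Statist. 38 (2010), 1122–1170.

[IS] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York, 2003.

[LS] L. Le Cam and L. Schwartz, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist. 31 (1960), 140–150.

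[Ma] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. 18 (1990), 1269–1283.

[MJ] M. Meller and N. Jarzębkowska, *Estimation of a smoothness parameter by spline wavelets*, Appl. Math. (Warsaw) 40 (2013), 309–326.

[M] Y. Meyer, *Wavelets and Operators*, Cambridge Univ. Press, Cambridge, 1992.

[NS] R. Nickl and B. Szabó, *A sharp adaptive confidence ball for self-similar functions*, Stochastic Process. Appl. 126 (2016), 3913–3934.

[PT] D. Picard and K. Tribouley, *Adaptive confidence interval for pointwise curve estimation*, Ann. Statist. 28 (2000), 298–335.
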